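# How Much Does a Warm Start Truncate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common bilevel method starts the inner solver from the previous solution, stops it at a tolerance $\varepsilon$, and differentiates the steps it took. Mehmood, Knoll and Ochs interpret this as an implicit truncation of unrolling. We determine how deep this truncation is and where it leads the outer iteration. For a constant outer step size $\tau$, the best gradient norm that can be guaranteed has exact order $(\varepsilon/\tau)^{\gamma}$. Here $\gamma=\log\rho/\log(\rho\sigma)$, and $\sigma\le\rho$ are the lower and upper Lipschitz constants of the inner update. Near a generic minimizer at which the dominant inner eigenvalue is positive, a square-root law holds instead. For all small $\varepsilon$, the outer iterates fail to converge, return infinitely often to distance $O(\sqrt{\varepsilon/\tau})$, and cannot sustain a distance of smaller order. During these returns the unrolling depth is half that of a cold start.

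## 1 Introduction

Hyperparameter optimization and meta-learning lead to problems of the form

$$\min_{u\in\mathcal U}\ F(u):=\ell(x^\star(u),u),\qquad x^\star(u)=\mathcal A(x^\star(u),u),$$

where $\mathcal A(\cdot,u)$ is a contraction, such as a gradient step on a strongly convex inner objective. Unrolling estimates $\nabla F(u)$ by differentiating $K$ iterations of $\mathcal A$.

Mehmood, Knoll and Ochs [MKO26] bound the resulting Jacobian error by two terms. The first is of order $\rho^K$. The second is of order $K\rho^K$ times the initial inner error, and it accounts for the transient growth known as the curse of unrolling [SGB+22]. A warm start makes the second term small. They therefore regard warm-starting as an adaptive truncation, and their Algorithm 1 combines it with the stopping test $\|x^{(k)}-x^{(k-1)}\|\le\varepsilon$.

In that algorithm, the first term is no longer under the user's control. The last outer step determines $K$, the depth $K$ determines the bias, and the bias changes the next outer step. We ask: *which depth does this feedback loop select, and what accuracy does it deliver?*

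A rough calculation suggests an answer. After an outer step $\tau d$, a solver with rate $\lambda$ stops when $\lambda^K\tau\|d\|\approx\varepsilon$. The derivative recursion restarts from zero, so the bias is about $\lambda^K\approx\varepsilon/(\tau\|d\|)$. This is as large as $d$ when $\|d\|\approx\sqrt{\varepsilon/\tau}$.

The calculation overlooks two effects. The stopping test probes only the direction of the last step. Also, the bias can cancel the gradient, after which short steps and short solves sustain each other. We show that these effects make the worst case much worse than the prediction, and that the prediction is nevertheless correct generically.

### 1.1 Contributions

(i) We show that if the outer iterates converge, the depth collapses to one. The limit then solves an equation that does not involve $\varepsilon$ (Proposition 2).

(ii) For nonconvex $F$, we prove that the method reaches gradient norm $O((\varepsilon/\tau)^\gamma)$ (Theorem 4). The exponent is optimal, even when the inner solver is gradient descent on a three-dimensional quadratic. Contractivity alone gives no guarantee that improves with $\varepsilon$ (Theorem 5).

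(iii) Near a generic minimizer with a positive dominant inner eigenvalue, we prove the square-root law with matching bounds and identify the depth (Theorem 9). The result covers nonlinear problems in any dimension and describes the whole infinite trajectory.

### 1.2 Related Work

**Unrolling at a prescribed depth:** Non-asymptotic Jacobian bounds appear in [GFPS20, SGB+22, MKO26], and explicit truncation is studied in [SCHB19, MKO26]. The closest outer-loop results are those of Ji et al. [JYL21, JLLY22]. They prove convergence guarantees for warm-started unrolling at a large prescribed depth, and an error floor at constant depth. Zhou et al. [ZSL+26] sharpen the bound at depth one. Zhang and Razaviyayn [ZR26] treat prescribed depths from a fixed initialization. In these analyses the depth does not react to the outer trajectory.

**Stopping tests:** It is well known in automatic differentiation that a well-initialized loop may exit before its derivative has converged. This is one reason for iterating the derivative separately [Gil92, Chr94, PL02]. The tolerance-based bilevel analyses in [Ped16, ER23] accordingly control a separate derivative solve. We know of no earlier analysis of the outer dynamics when one primal test controls both computations.

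**One-step differentiation:** The limiting equation in Proposition 2 is that of Jacobian-free backpropagation [FHL+22], whose bias is analyzed in [BPV23].

**Techniques:** One of our examples adapts the chain construction used for first-order lower bounds [Nes04]. The proof of the square-root law uses two classical tools, Kalman's observability condition and invariant cones.

### 1.3 Notation

The spaces $\mathcal X$ and $\mathcal U=\mathbb R^p$ are Euclidean, and operators carry the spectral norm. Superscripts $(k)$ count inner iterations and subscripts $r$ count outer iterations. For a constant step size we write $\eta:=\varepsilon/\tau$.

## 2 Preliminaries

We use a version of the hypotheses of [MKO26] that is uniform in $u$.

**Assumption 1.** The maps $\mathcal A$ and $\ell$ have Lipschitz continuous derivatives. There are $\rho\in(0,1)$ and $\kappa,G>0$ such that $\|D_x\mathcal A\|\le\rho$, $\|D_u\mathcal A\|\le\kappa$ and $\|\nabla_x\ell\|\le G$ everywhere. The function $F$ is bounded below, and $\nabla F$ is $L$-Lipschitz.

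The following is Algorithm 1 of [MKO26], with $\ell$ allowed to depend on $u$. We write it in forward mode, which produces the same $d_r$ as reverse mode.

**Algorithm 1.** Given $u_0$, $x_{-1}$, $\varepsilon>0$ and step sizes $\tau_r>0$, repeat for $r=0,1,\dots$:

1. Set $x^{(0)}=x_{r-1}$ and $x^{(k+1)}=\mathcal A(x^{(k)},u_r)$. Let $K_r$ be the first $k\ge1$ with $\|x^{(k)}-x^{(k-1)}\|\le\varepsilon$, and set $x_r=x^{(K_r)}$.
2. Set $\dot X^{(0)}=0$ and $\dot X^{(k+1)}=B_k\dot X^{(k)}+C_k$, where $B_k=D_x\mathcal A(x^{(k)},u_r)$ and $C_k=D_u\mathcal A(x^{(k)},u_r)$.
3. Set $d_r=\nabla_u\ell(x_r,u_r)+(\dot X^{(K_r)})^\top\nabla_x\ell(x_r,u_r)$ and $u_{r+1}=u_r-\tau_rd_r$.

We call $K_r$ the *depth* and $\|x^{(k)}-x^{(k-1)}\|$ the *$k$-th residual*. The bias and the initial inner error are

$$b_r:=d_r-\nabla F(u_r),\qquad e_r:=\|x_{r-1}-x^\star(u_r)\|.$$

Both $\dot X^{(k)}$ and $Dx^\star$ have norm at most $\kappa/(1-\rho)$. We need the following result together with the identity from its proof.

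**Theorem 1** ([MKO26, Section 2]). *Under Assumption 1 there is $\Gamma$, depending only on the constants in that assumption, such that*

$$\dot X^{(k+1)}-Dx^\star(u_r)=B_k\big(\dot X^{(k)}-Dx^\star(u_r)\big)+E_k,\qquad\|E_k\|\le\Gamma\|x^{(k)}-x^\star(u_r)\|.\tag{1}$$

*Consequently,* $\|\dot X^{(k)}-Dx^\star(u_r)\|\le\rho^k\|Dx^\star(u_r)\|+k\rho^{k-1}\Gamma e_r$.

## 3 The Depth Chosen by a Warm Start

### 3.1 Short Steps

**Proposition 2 (Collapse of the Depth).** *Suppose Assumption 1 holds.*

*(i) If $r\ge1$ and $\kappa\|u_r-u_{r-1}\|\le(1-\rho)\varepsilon$, then $K_r=1$.*

*(ii) If $\sum_r\tau_r=\infty$ and $u_r\to\bar u$, then $K_r=1$ for all large $r$, $d_r\to0$, and*

$$\nabla_u\ell+(D_u\mathcal A)^\top\nabla_x\ell=0\quad\text{at }(x^\star(\bar u),\bar u).$$

*Proof.* See Appendix A.1.

True stationarity has $(I-D_x\mathcal A)^{-1}D_u\mathcal A$ in place of $D_u\mathcal A$. Tightening the tolerance does not bring these two equations closer. From now on we take $\tau_r\equiv\tau$ and study the accuracy attained while the iterates keep moving.

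### 3.2 Long Steps

A long step forces a long solve, provided that it moves the fixed point and the solver cannot remove an error instantly.

**Assumption 2.** There are $\sigma\in(0,\rho]$ and $\nu>0$ such that, for all arguments,

$$\|\mathcal A(x,u)-\mathcal A(x',u)\|\ge\sigma\|x-x'\|,\qquad\|x^\star(u)-x^\star(u')\|\ge\nu\|u-u'\|.$$

We set

$$\theta:=\frac{\log\rho}{\log\sigma}\in(0,1],\qquad\gamma:=\frac{\theta}{1+\theta}=\frac{\log\rho}{\log(\rho\sigma)}\in\left(0,\tfrac12\right].$$

**Remark.** For gradient descent with step size $\alpha<1/L_f$ on an $m_f$-strongly convex, $L_f$-smooth objective, we may take $\sigma=1-\alpha L_f$ and $\rho=1-\alpha m_f$.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $\varepsilon\le1/2$ and $e_r\le E$. There is $C$, depending only on $E$ and the constants in the assumptions, such that*

$$K_r\le C\log(1/\varepsilon),\qquad\|b_r\|\le C\big(\rho^{K_r}+\varepsilon^\theta\log(1/\varepsilon)\big).$$

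*Moreover, $\rho^{K_r}\le C(\varepsilon/e_0)^\theta$ if $r=0$, and $\rho^{K_r}\le C(\eta/\|d_{r-1}\|)^\theta$ if $r\ge1$.*

*Proof.* See Appendix A.2.

## 4 Worst-Case Accuracy

Lemma 3 propagates accuracy from one iteration to the next. An accurate estimate of a large gradient produces a long step, which makes the next estimate accurate.

**Theorem 4 (Guaranteed Accuracy).** *Suppose Assumptions 1 and 2 hold, $e_0>0$ and $F(u_0)-\inf F\le\Delta$. For all $\tau\le1/L$, $\varepsilon\le1/2$ and $R\ge1$,*

$$\min_{r<R}\|\nabla F(u_r)\|\le\max\left\{\sqrt{\frac{8\Delta}{3\tau R}},\ \Lambda\Big(\frac\varepsilon\tau\Big)^\gamma\right\},$$

*where $\Lambda$ depends only on $e_0$, $\Delta$ and the constants in the assumptions.*

*Proof.* See Appendix A.3.

The exponent compares the slowest and fastest inner rates. The next theorem shows that this comparison is unavoidable.

**Theorem 5 (Sharpness).** *Fix $0<\sigma\le\rho<1$. The problems in (i) and (ii) satisfy Assumptions 1 and 2 with $e_0=1$, and with $\Delta$ and all other constants depending only on $\rho$ and $\sigma$.*

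*(i) For all $0<\varepsilon\le\tau$, there is a problem with $\inf_r\|\nabla F(u_r)\|\ge\rho^2(\varepsilon/\tau)^\gamma$.*

*(ii) Let $\sigma<\rho$ and $\tau=1/L=1/3$. For all small $\varepsilon$, there is a problem with $\inf_r\|\nabla F(u_r)\|\ge c(\rho,\sigma)\,\varepsilon^\gamma$, where $c(\rho,\sigma)>0$, in which $\mathcal A$ is a gradient step on a quadratic in $\mathbb R^3$.*

*(iii) There is a single problem satisfying Assumption 1, with $e_0=1$, for which $\inf_r\|\nabla F(u_r)\|\ge\rho^2$ for every $\varepsilon>0$ and every choice of step sizes.*

*Proof.* See Appendix A.4.

**Remark.** The step size $\alpha=1/(3L_f)$ suppresses the curse in the experiments of [MKO26]. For this step size, $\gamma\approx0.82\,m_f/L_f$ on ill-conditioned problems. In the worst case, each digit of outer accuracy then costs about $1.2\,L_f/m_f$ digits of inner tolerance.

**Example.** The minimum in Theorem 4 cannot be replaced by the last iterate. Take $\mathcal A(x,u)=(x+u)/2$ and $\ell(x,u)=x-u+u^2/2$. Then $F(u)=u^2/2$ and $d_r=u_r-2^{-K_r}$.

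Let $\tau=1$ and $\varepsilon=3\cdot2^{-k-2}$ with $k\ge4$. Then $u_{r+1}=2^{-K_r}$, and $K_r=k$ exactly when $3/8<e_r\le3/4$. If $u_r=1/2$ and $x_{r-1}\in[0,3/32]$, both $e_r$ and $e_{r+1}$ lie in $[13/32,1/2]$. The next three depths are therefore $k,k,1$, after which $u_{r+3}=1/2$ and $x_{r+2}\in[0,3/32]$. Starting from $u_0=1/2$ and $x_{-1}=0$, every third iterate has gradient $1/2$, however large $k$ is.

## 5 The Square-Root Law

The problems in Theorem 5 have a direction that the outer iteration never excites. We now consider a fixed problem in which the outer curvature couples all directions.

### 5.1 Generic Minimizers

Let $u^\star$ be a stationary point of $F$. Evaluating at $(x^\star(u^\star),u^\star)$, put

$$B:=D_x\mathcal A,\qquad J:=Dx^\star,\qquad\beta_K:=(B^KJ)^\top\nabla_x\ell.$$

Thus $-\beta_K$ is the bias of depth $K$ at the solution.

**Assumption 3.**

(i) $F$ is $m$-strongly convex on the closed ball $\Omega$ of radius $\varrho$ about $u^\star$. It is twice differentiable at $u^\star$, with Hessian $H$.

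(ii) $B$ has an algebraically simple eigenvalue $\lambda>0$, and its other eigenvalues have smaller modulus.

(iii) $\beta_K\ne0$ for all $K\ge1$, and $\lim_K\lambda^{-K}\beta_K=\mu w$ with $\mu>0$ and $\|w\|=1$.

(iv) The vectors $w,Hw,\dots,H^{p-1}w$ span $\mathbb R^p$.

**Remark.** For gradient descent with $\alpha<1/L_f$, the matrix $B$ is symmetric positive definite. Among tuples $(B,J,H,\nabla_x\ell)$ with $B$ and $H$ symmetric positive definite, conditions (ii)–(iv) fail only on a null set. This is the sense in which we use the word *generic*.

Throughout this section and its proofs, Assumptions 1–3 hold. We fix $u_0\in\Omega\setminus\{u^\star\}$, a point $x_{-1}$ with $e_0>0$, and

$$0<\tau\le\min\left\{\frac1{2L},\frac{(1-\rho)\varrho}{4G\kappa}\right\}.$$

We write $\xi_r:=u_r-u^\star$ and $s_r:=\mu\lambda^{K_r}$. The symbols $O$ and $o$ refer to $\varepsilon\to0$. They are uniform in $r$ but may depend on $\tau$ and the initialization. The named positive constants $c_i,\zeta,M,M_i$ depend on the problem alone.

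### 5.2 Convergence Analysis

The first lemma makes the calculation in the introduction precise. Call an index $r\ge1$ *local* if $\xi_{r-1}$, $\xi_r$ and $\xi_{r+1}$ have norm at most $\varepsilon^{\theta/4}$.

**Lemma 6.** *If $\|\xi_{r-1}\|,\|\xi_r\|\le\varepsilon^{\theta/4}$, then*

$$b_r=-\beta_{K_r}+o(s_r).\tag{2}$$

*There are $c_1,c_2$ such that every local index satisfies*

$$d_r=H\xi_r-s_rw+o(\|\xi_r\|+s_r),\tag{3}$$

$$s_r|\langle w,d_{r-1}\rangle|\le c_2\eta+o(s_r\|d_{r-1}\|),\tag{4}$$

*and, for small $\varepsilon$,*

$$s_r\|d_{r-1}\|\ge c_1\eta.\tag{5}$$

*Proof.* See Appendix A.5.

The same vector $w$ occurs in (3) and (4). To leading order, the bias points in the direction that the stopping test measures.

Next we exclude the cancellation of a large gradient by the bias. The proof runs backward in time and shows that such a cancellation cannot have a first occurrence.

**Lemma 7 (No Stalling).** *There are $\zeta$ and $M$ such that, for small $\varepsilon$, all $u_r$ lie in $\Omega$ and no index satisfies*

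$$s_r\ge M\sqrt\eta\quad\text{and}\quad\|d_r\|\le\zeta s_r.\tag{6}$$

*Proof.* See Appendix A.6.

**Lemma 8 (Recurrence).** *There is $M_1$ such that, for small $\varepsilon$, $\|\xi_r\|\le M_1\sqrt\eta$ for infinitely many $r$.*

*Proof.* See Appendix A.7.

A single iterate may pass close to $u^\star$ by accident. We therefore measure accuracy over a window on the time scale of the outer method:

$$N:=2\left\lceil\frac1{\tau L}\right\rceil,\qquad W_r:=\max_{r-N\le j\le r}\|u_j-u^\star\|.$$

**Theorem 9 (Square-Root Law).** *There are $0<\underline c\le\overline c$, independent of $\tau$, $\varepsilon$ and the initialization, such that the following holds for all sufficiently small $\varepsilon$.*

*(i) The sequence $(u_r)$ stays in $\Omega$ and does not converge.*

*(ii) $W_r\ge\underline c\sqrt{\varepsilon/\tau}$ for every $r\ge N$.*

*(iii) $W_r\le\overline c\sqrt{\varepsilon/\tau}$ for infinitely many $r$.*

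*(iv) For every $r$ as in (iii) and all $r-N<j<r$,*

$$K_j=\frac12\cdot\frac{\log\varepsilon}{\log\lambda}+O(1).$$

*Proof.* See Appendix A.8.

### 5.3 Interpretation

For comparison, let $\mathcal A$ be affine and restart every solve from a fixed point whose error has a nonzero component in the dominant eigendirection. Near $u^\star$, this cold start has depth $\log\varepsilon/\log\lambda+O(1)$ and bias $O(\varepsilon)$.

At its best sustained accuracy, the warm start thus removes half of the iterations and half of the correct digits. A cold start with tolerance $\sqrt{\varepsilon/\tau}$ has bias $O(\sqrt{\varepsilon/\tau})$ and the same depth up to an additive constant. To sustain outer accuracy $\delta$, Algorithm 1 needs a tolerance of order $\tau\delta^2$ or smaller. In particular, a smaller outer step size calls for a tighter inner tolerance.

### 5.4 Limitations

The threshold on $\varepsilon$ in Theorem 9 depends on $\tau$ and the initialization, and we do not quantify it. The theorem does not bound the time between returns. Negative or complex dominant eigenvalues are covered by Theorem 4 but not by Theorem 9. All results concern deterministic outer gradient descent.

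## 6 Conclusion

When a warm-started solver is stopped by a residual test, the last outer step selects the truncation depth. Accurate derivatives then require continued motion of the outer iterates. The resulting accuracy has exponent $\log\rho/\log(\rho\sigma)$ in the worst case and exponent $1/2$ under the generic conditions of Section 5. Warm-starting suppresses the curse term, but the stopping test alone does not control the remaining term $\rho^K$ to the order of the tolerance.

## A Proofs

The stopping test and contractivity give, for every $r\ge0$,

$$\|\mathcal A(x_r,u_r)-x_r\|\le\rho\varepsilon,\qquad\|x_r-x^\star(u_r)\|\le\varepsilon':=\frac{\rho\varepsilon}{1-\rho}.\tag{7}$$

### A.1 Proof of Proposition 2

By (7), the first residual of solve $r$ is at most $\kappa\|u_r-u_{r-1}\|+\rho\varepsilon$. This proves (i).

If $u_r\to\bar u$, then eventually $K_r=1$, and so

$$\|x_r-x^\star(\bar u)\|\le\rho\|x_{r-1}-x^\star(\bar u)\|+\kappa\|u_r-\bar u\|.$$

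Hence $x_r\to x^\star(\bar u)$, and $d_r$ tends to the left side of the equation in (ii). This limit is zero because $\sum\tau_rd_r$ converges and $\sum\tau_r=\infty$. ∎

### A.2 Proof of Lemma 3

The $k$-th residual is at most $2E\rho^{k-1}$, which bounds $K_r$. Assumption 2 and (7) give $\sigma^{K_r}e_r\le\varepsilon'$. For $r\ge1$ they also give $\nu\tau\|d_{r-1}\|\le e_r+\varepsilon'$, so that

$$\sigma^{K_r}\nu\tau\|d_{r-1}\|\le2\varepsilon'.$$

Since $\rho=\sigma^\theta$, both bounds on $\rho^{K_r}$ follow.

Finally, $\|b_r\|\le G\|\dot X^{(K_r)}-Dx^\star(u_r)\|+C\varepsilon$. Apply Theorem 1 and use

$$K_r\rho^{K_r}e_r=K_r(\sigma^{K_r}e_r)^\theta e_r^{1-\theta}\le C\varepsilon^\theta\log(1/\varepsilon).\qquad∎$$

### A.3 Proof of Theorem 4

Put $\delta=\Lambda\eta^\gamma$ with $\Lambda\ge2$, and suppose $\|\nabla F(u_r)\|>\delta$ for all $r<R$. We show by induction that $\|b_r\|\le\delta/2$ for $r<R$. Whenever this bound holds, the descent lemma gives

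$$F(u_{r+1})\le F(u_r)-\frac\tau2\|\nabla F(u_r)\|^2+\frac\tau2\|b_r\|^2\le F(u_r)-\frac{3\tau}8\|\nabla F(u_r)\|^2.\tag{8}$$

Since $\gamma<\theta$ and $\varepsilon\le\eta/L$, we have $\varepsilon^\theta\log(1/\varepsilon)\le C\eta^\gamma$. Lemma 3 therefore settles $r=0$ when $\Lambda$ is large.

Suppose the bound holds up to $r$. Then $F(u_r)\le F(u_0)$, so $\|\nabla F(u_r)\|^2\le2L\Delta$ and

$$\delta/2\le\|d_r\|\le\tfrac32\sqrt{2L\Delta}.$$

Thus $e_{r+1}\le\varepsilon'+\kappa\tau\|d_r\|/(1-\rho)$ is bounded independently of $\Lambda$, $\tau$ and $\varepsilon$. Lemma 3 and the identity $(1-\gamma)\theta=\gamma$ give $\|b_{r+1}\|\le C'\eta^\gamma$, with $C'$ independent of $\Lambda$. Choosing $\Lambda\ge2C'$ completes the induction. Summing (8) proves the theorem. ∎

### A.4 Proof of Theorem 5

In all three parts, $u=(t,v)\in\mathbb R^2$, $u_0=0$, and $x_{-1}=(1,0,\dots,0)$.

**(i)** Let $\delta=\eta^\gamma\le1$, and let $k\ge1$ be minimal with $\sigma^{k-1}\le\eta/\delta$. Then $\sigma^{k-2}>\eta/\delta$, and hence $\rho^k>\rho^2\delta$.

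Write $x=(z,y)\in\mathbb R\times\mathbb R^{k+1}$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$, and let $S$ be the cyclic shift $\mathbf e_i\mapsto\mathbf e_{i+1}$. Define

$$\mathcal A(x,u)=\big(\sigma z+(1-\sigma)t,\ \rho Sy+v\mathbf e_0\big),\qquad\ell(x,u)=(\delta+\sin y_k)\sin t.$$

Then $F(t,v)=(\delta+\sin(av))\sin t$ with $a=\rho^k/(1-\rho^{k+1})$. Since $S$ is an isometry, the assumptions hold with $\kappa=\nu=G=1$, $\Delta=2$, and smoothness constants depending only on $\rho$.

We claim that $v$ and $y$ remain zero and that $d_r=(\delta\cos t_r,0)$. This holds at $r=0$, where $\nabla_x\ell=0$. If it holds before index $r$, the first residual of solve $r$ is at most

$$(1-\sigma)\tau\delta+\sigma\varepsilon\le\tau\delta.$$

Residuals contract by the factor $\sigma$, so $K_r\le k$. The unrolled derivative of $y$ with respect to $v$ is $\sum_{j<K_r}\rho^j\mathbf e_j$, whose coordinate $k$ vanishes. This proves the claim.

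At every iterate, $\nabla F=(\delta\cos t_r,\ a\sin t_r)$. Its norm is at least $\min\{\delta,a\}\ge\rho^2\delta$.

**(ii)** Let

$$\mathcal A(x,u)=\big(\sigma x_1+(1-\sigma)t,\ \rho x_2+(1-\rho)v,\ \sigma x_3+(1-\sigma)v\big).$$

This is a unit gradient step on a strongly convex quadratic with minimizer $(t,v,v)$. Set

$$k=\left\lceil\frac{\log\eta}{\log(\rho\sigma)}\right\rceil,\quad\delta=\frac{\eta\,\sigma^{3/2-k}}{1-\sigma},\quad q=\frac{\rho-\rho^k}{\sigma-\sigma^k},\quad a=\rho^k-q\sigma^k=\rho-q\sigma.$$

As $\varepsilon\to0$, the number $q$ stays bounded, and both $\delta$ and $a$ have exact order $\eta^\gamma$.

Choose an integer multiple $T\in[2,3]$ of $\tau\delta$. Let $\phi(T)=0$ and $\phi'(t)=\max\{-\delta,\min\{\delta,3(t-T)\}\}$. Let $\psi(t)=\sin^2t$ on $[0,\pi/2]$, extended by $0$ on the left and by $1$ on the right. Define

$$\ell(x,u)=\phi(t)+\psi(t)\sin\big((x_2-v)-q(x_3-v)+av\big).$$

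Then $F=\phi(t)+\psi(t)\sin(av)$. For small $\varepsilon$, its gradient is $3$-Lipschitz, because $\phi''$ vanishes for $t\le\pi/2$. The remaining constants are bounded uniformly in $\varepsilon$.

As long as $v=x_2=x_3=0$,

$$d_r=\big(\phi'(t_r),\ \psi(t_r)(a-\rho^{K_r}+q\sigma^{K_r})\big).$$

The second component vanishes if $r=0$ or $K_r\in\{1,k\}$. After a step of length $\tau\delta$ in $t$, the first residual is $(1-\sigma)\tau\delta+O(\varepsilon)$. The $j$-th residual is therefore $\varepsilon\sigma^{j-k+1/2}(1+o(1))$, and the depth is exactly $k$. After a step of length zero, the depth is $1$.

By induction, $u_r=(\min\{r\tau\delta,T\},0)$. The true gradient $(\phi'(t_r),a\psi(t_r))$ has norm at least $\min\{\delta,a\}$ at every iterate.

**(iii)** Use the construction in (i) with $\sigma$ replaced by $0$, $k=2$ and $\delta=1$. While $v=y=0$, the second residual is zero, so $K_r\le2$ for every tolerance and step size. The same induction applies and gives $\|\nabla F(u_r)\|\ge\rho^2$. ∎

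### A.5 Proof of Lemma 6

Write $K=K_r$ and assume $\|\xi_{r-1}\|,\|\xi_r\|\le\varepsilon^{\theta/4}$. By (7), all inner iterates lie within $O(\varepsilon^{\theta/4})$ of $x^\star(u^\star)$. Also $K=O(\log(1/\varepsilon))$.

In the equivalent norm $\|h\|_*=\sup_{k\ge0}\lambda^{-k}\|B^kh\|$, the operator $B$ has norm at most $\lambda$. A product of $k\le K$ matrices of the form $B+O(\varepsilon^{\theta/4})$ therefore differs from $B^k$, in this norm, by at most

$$\big(\lambda+O(\varepsilon^{\theta/4})\big)^k-\lambda^k=o(\lambda^k).$$

Applying this to averages of $D_x\mathcal A$ along segments gives

$$\|x^{(k)}-x^\star(u_r)\|=O(\lambda^k\varepsilon^{\theta/4}),\qquad x^{(k+1)}-x^{(k)}=\big(B^k+o(\lambda^k)\big)h,\tag{9}$$

where $h=x^{(1)}-x^{(0)}$. Since $D_u\mathcal A=(I-B)J$ at the solution, (7) yields

$$h=-\tau\big((I-B)J+o(1)\big)d_{r-1}+O(\varepsilon)=o(1).$$

If $K\ge2$, the test failed at step $K-1$, so (9) gives $\varepsilon=o(\lambda^K)$. This also holds if $K=1$.

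Expanding (1) now gives

$$\dot X^{(K)}-Dx^\star(u_r)=-B^KJ+o(\lambda^K)+O(K\lambda^K\varepsilon^{\theta/4})=-B^KJ+o(\lambda^K).$$

Evaluating $\nabla\ell$ at $x_r$ instead of $x^\star(u_r)$ contributes $O(\varepsilon)=o(\lambda^K)$. This proves (2).

Now let $r$ be local, so that $d_r$ and $\nabla F(u_r)$ are $o(1)$. By Assumption 3(iii),

$$c_0:=\inf_{k\ge1}\frac{\|\beta_k\|}{\mu\lambda^k}>0.$$

Hence (2) forces $K\to\infty$. Then $\beta_K=s_rw+o(s_r)$, which proves (3).

Let $\Pi=\lim_k\lambda^{-k}B^k$, a projection of rank one. Since $(\Pi J)^\top\nabla_x\ell=\mu w$, we have $\Pi(I-B)J=(1-\lambda)\Pi J=zw^\top$ for some $z\ne0$. For $k\in\{K-2,K-1\}$, equation (9) becomes

$$x^{(k+1)}-x^{(k)}=-\tau\lambda^k\big(\langle w,d_{r-1}\rangle z+o(\|d_{r-1}\|)\big)+o(\varepsilon).$$

Its norm is at most $\varepsilon$ for $k=K-1$ and exceeds $\varepsilon$ for $k=K-2$. These facts give (4) and (5), with $c_2=2\mu\lambda/\|z\|$ and $c_1=\mu\lambda^2/(4\|z\|)$. ∎

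### A.6 Proof of Lemma 7

**Constants.** Put $Q=I-\tau H$ and $n=N/2\ge2$. Then $1\le n\tau L\le3/2$. Since $1-t\ge4^{-t}$ on $[0,1/2]$,

$$\|Q\|\le1-\tau m,\qquad\|Q^{-1}\|\le2,\qquad\|Q^{-n}\|\le8.$$

By Assumption 3(iv), the eigenvalues $h_1<\dots<h_p$ of $H$ are distinct, and we may choose an orthonormal eigenbasis in which all coordinates $w_i$ are positive.

The numbers $(1-\tau h_i)^{-n}$ lie in $[1,8]$, and their pairwise distances are at least $|h_i-h_j|/L$. Their Vandermonde matrix therefore has an inverse bounded independently of $\tau$. Hence there is $c_3$ such that

$$\max_{0\le k<p}|\langle w,Q^{-kn}v\rangle|\ge c_3\|v\|\quad\text{for all }v.\tag{10}$$

Set

$$\zeta=\min\left\{\frac{c_0}2,\frac{1-\lambda}{8^{p+1}}\right\},\qquad M^2=\max\left\{\frac{4c_2}{1-\lambda},\frac{2c_2}{c_3\zeta}\right\}.$$

Call an index *stalled* if it satisfies (6). Call a quantity *small* if it is $O(\varepsilon^{\theta/3})$.

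**Step 1: the trajectory before a stall.** For $u_j\in\Omega$, strong convexity and smoothness give

$$\tfrac12\|\xi_j\|-\tau\|b_j\|\le\|\xi_{j+1}\|\le(1-\tau m)\|\xi_j\|+\tau\|b_j\|.\tag{11}$$

Also $\|b_j\|\le2G\kappa/(1-\rho)+O(\varepsilon)$, so $\tau\|b_j\|\le3\varrho/4$.

Suppose no index below $r$ is stalled. We claim that every $j\le r$ has $u_j\in\Omega$ and satisfies one of the following:

- **(A)** $\rho^{K_j}$ and $b_j$ are small.
- **(B)** $j\ge1$, both $s_{j-1}$ and $\|d_{j-1}\|$ are at most $M\sqrt\eta$, and $\xi_j$ is small.

We use induction on $j$. While the iterates lie in $\Omega$, the errors $e_j$ are uniformly bounded, so Lemma 3 applies with a fixed constant. It gives (A) if $j=0$ or if $\|d_{j-1}\|\ge\zeta M\sqrt\eta$.

In the remaining case, $s_{j-1}<M\sqrt\eta$, since $j-1$ is not stalled. Assumption 2 gives $\lambda\ge\sigma$, so $\rho^{K_{j-1}}\le\lambda^{\theta K_{j-1}}$ is small. By Lemma 3, $b_{j-1}$ is small, and hence so is $\nabla F(u_{j-1})=d_{j-1}-b_{j-1}$. Strong convexity makes $\xi_{j-1}$ small, and then $\xi_j$ is small. This is (B).

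In either case, (11) gives $u_{j+1}\in\Omega$. The implied constants do not depend on $j$, so the claim follows.

By (A), (B) and the left inequality in (11), smallness passes from $\xi_{j+1}$ to $\xi_j$. As $\xi_0\ne0$ is fixed, we obtain the following for each fixed integer $i$ and all small enough $\varepsilon$:

$$\text{if }\xi_r\text{ is small, then }r>i\text{ and }\xi_{r-1},\dots,\xi_{r-i}\text{ are small.}\tag{12}$$

**Step 2: a first stall would be local.** Let $r$ be the first stalled index, and put $s=s_r$. In case (B), $\xi_r$ is small. In case (A), both $b_r$ and $\|d_r\|\le\zeta\mu\rho^{K_r}$ are small, so $\xi_r$ is small again.

By (12) and (2),

$$(c_0-o(1))s\le\|b_r\|\le\zeta s+L\|\xi_r\|.$$

Thus $s$, $d_r$ and $\xi_{r+1}$ are small. By (12), the indices $r-pn,\dots,r$ are all local.

**Step 3: the preceding depths are equal.** At a local index, (3) gives $\|\xi_j\|=O(\|d_j\|+s_j)$. Subtracting (3) at two consecutive local indices and using $\xi_j=\xi_{j-1}-\tau d_{j-1}$, we get

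$$d_{j-1}=Q^{-1}d_j+(s_j-s_{j-1})Q^{-1}w+o(\|d_j\|+s_j+s_{j-1}).\tag{13}$$

We prove by induction that, for $0\le i\le pn$,

$$s_{r-i}=s,\qquad d_{r-i}=Q^{-i}d_r+o(s).\tag{14}$$

Suppose this holds for some $i<pn$, and let $j=r-i$. Then $\|d_j\|\le(8^p\zeta+o(1))s\le(1-\lambda)s/4$.

Assume $s_{j-1}\ne s$, and let $S=\max\{s,s_{j-1}\}$. Because depths are integers, $|s-s_{j-1}|\ge(1-\lambda)S$. Since $\langle w,Q^{-1}w\rangle\ge1$, equation (13) gives

$$|\langle w,d_{j-1}\rangle|\ge\Big(\frac{1-\lambda}2-o(1)\Big)S,\qquad\|d_{j-1}\|=O(S).$$

Then (4) implies $((1-\lambda)/2-o(1))M^2\le c_2$, contrary to the choice of $M$. So $s_{j-1}=s$, and (13) completes the induction.

**Step 4: contradiction.** Apply (4) at the indices $r-kn$ for $0\le k<p$. By (14),

$$|\langle w,Q^{-kn}d_{r-1}\rangle|\le(c_2/M^2+o(1))s.$$

Now (10) gives $\|d_{r-1}\|\le(\zeta/2+o(1))s$. Since $s_{r-1}=s$, the index $r-1$ is stalled, a contradiction.

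No index is therefore stalled, and the conclusions of Step 1 hold along the whole trajectory. ∎

### A.7 Proof of Lemma 8

Suppose that $\|\xi_r\|>M_1\sqrt\eta$ for all large $r$. We derive a contradiction when $M_1$ exceeds finitely many constants that depend only on the problem.

If (B) holds at $j$, then $j-1$ is local by (12), and (3) gives $\|\xi_{j-1}\|\le3M\sqrt\eta/m$. For $M_1>3M/m$, alternative (A) must therefore hold at all large indices. By (11), all large indices are local, and

$$\xi_{r+1}=Q\xi_r+\tau s_rw+o(\|\xi_r\|+s_r).\tag{15}$$

We consider only these large indices below.

**Step 1: an absorbing cone.** In the eigenbasis of Appendix A.6, define

$$\mathcal C_t=\{v:\ v_1\ge0,\ \ -tv_1\le v_i\le(w_i/w_1+t)v_1\ \text{ for }i\ge2\}.$$

Choose $t>0$ and $c_4>0$, depending only on $H$ and $w$, such that

$$\langle w,v\rangle\ge c_4\|v\|\quad\text{and}\quad\langle w,Hv\rangle\ge c_4\|v\|\qquad\text{on }\mathcal C_t.\tag{16}$$

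The matrix $Q$ multiplies each ratio $v_i/v_1$, $i\ge2$, by a factor in $(0,1)$. It therefore preserves $\mathcal C_0$ and maps $\mathcal C_t\setminus\{0\}$ into the interior of $\mathcal C_t$. Moreover, $w\in\mathcal C_0\setminus\{0\}\subset\operatorname{int}\mathcal C_t$. Hence

$$\{Qv+\tau sw:\ v\in\mathcal C_t,\ s\ge0,\ \|v\|+s=1\}$$

is a compact subset of $\operatorname{int}\mathcal C_t$. It follows that (15) preserves $\mathcal C_t$ for small $\varepsilon$.

Suppose $\xi_r$ never enters $\mathcal C_t$. Then $D_r:=\operatorname{dist}(\xi_r,\mathcal C_0)$ is at least a fixed multiple of $\|\xi_r\|$. Equation (15) gives $s_r=O(\|\xi_r\|+\|\xi_{r+1}\|)$, and then

$$D_{r+1}\le(1-\tau m)D_r+o(D_r+D_{r+1}).$$

This forces $\xi_r\to0$, which is impossible. So (16) applies to $\xi_r$ for all large $r$.

**Step 2: the bias cannot be relatively small.** Let $\chi=\min\{c_4,m\}/4$, and suppose $s_r\le\chi\|\xi_r\|$ at some large index. By (3) and (16),

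$$\langle w,d_r\rangle\ge(3c_4/4-o(1))\|\xi_r\|,\qquad\|d_r\|=O(\|\xi_r\|).$$

For large $M_1$, inequality (4) then gives

$$s_{r+1}\le\frac{2c_2\sqrt\eta}{c_4M_1}\le\chi M_1\sqrt\eta\le\chi\|\xi_{r+1}\|.$$

So the inequality $s_r\le\chi\|\xi_r\|$ persists. By (15), $\|\xi_{r+1}\|\le(1-\tau m/2)\|\xi_r\|$ from then on, which is again impossible. Thus $s_r>\chi\|\xi_r\|$ for all large $r$.

**Step 3: a relatively large bias produces a stall.** Put $y_r=\langle w,d_r\rangle$ and $z_r=\langle w,\xi_r\rangle\ge c_4\|\xi_r\|$. By (4) and Step 2,

$$|y_r|\le\frac{c_2}{\chi M_1^2}\|\xi_r\|+o(\|\xi_r\|+s_r).$$

Pairing (3) with $w$ shows that $s_r=O(\|\xi_r\|)$. Hence $|y_r|\le\omega z_r$, where $\omega=2c_2/(c_4\chi M_1^2)$.

Let $P=I-ww^\top$ and $v_r=PH\xi_r$. By (3), $\|d_r-v_r\|\le2\omega z_r$. The restriction of $PH$ to $w^\perp$ is symmetric, with spectrum in $[m,L]$. Therefore

$$\|v_{r+1}\|\le(1-\tau m)\|v_r\|+2\tau L\omega z_r,\qquad z_{r+1}\ge(1-\tau\omega)z_r.$$

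If $\omega\le m/2$, then $\limsup_r\|v_r\|/z_r\le4L\omega/m$. For all large $r$, we conclude that

$$\|d_r\|\le\Big(\frac{5L}m+2\Big)\frac\omega\chi\,s_r,\qquad s_r\ge\chi M_1\sqrt\eta.$$

For large $M_1$, this is (6), contradicting Lemma 7. ∎

### A.8 Proof of Theorem 9

**(i)** Lemma 7 keeps the iterates in $\Omega$. If they converged, Proposition 2 would give $s_r=\mu\lambda$ eventually and $d_r\to0$. For small $\varepsilon$, this contradicts Lemma 7.

**(ii)** Let $\underline c=\sqrt{c_1}/(24L)$, and suppose $W_r<\underline c\sqrt\eta$. The $2n-1$ indices $r-N<j<r$ are local. For two consecutive ones, (3) and (5) give

$$2s_j\big(L\underline c\sqrt\eta+s_{j-1}\big)\ge c_1\eta.$$

Hence $\max\{s_{j-1},s_j\}\ge\sqrt{c_1\eta}/2$. There are $n-1\ge n/2$ disjoint consecutive pairs, so

$$\tau\sum_js_j\ge\frac{\sqrt{c_1\eta}}{4L}=6\underline c\sqrt\eta.$$

On the other hand, sum (3) over these indices, multiply by $\tau$, and pair with $w$. Using $\tau d_j=\xi_j-\xi_{j+1}$ and $N\tau L\le3$, we obtain

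$$(1-o(1))\,\tau\sum_js_j\le(5+o(1))\,\underline c\sqrt\eta.$$

The two bounds are incompatible.

**(iii)** Take any $r$ with $\|\xi_r\|\le M_1\sqrt\eta$. By Lemma 8, there are infinitely many. By (12), the indices $r-N-1\le j\le r-1$ are local.

Put $S_j=\tau\sum_{i=j}^{r-1}s_i$. Equation (15) holds at every local index, and solving it backward gives

$$\xi_j=Q^{j-r}\xi_r-\tau\sum_{i=j}^{r-1}s_iQ^{j-i-1}w+o(\sqrt\eta+S_j).\tag{17}$$

For $0\le k\le N+1$, we have $\|Q^{-k}\|\le128$ and $\langle w,HQ^{-k}w\rangle\ge m$. Together with (3), this gives $\|d_j\|=O(\sqrt\eta+S_j)$ and

$$-\langle w,d_j\rangle\ge mS_j-128LM_1\sqrt\eta-o(\sqrt\eta+S_j).$$

Let $M_2=512LM_1/m$ and $r-N\le j\le r-1$. If $S_j\ge M_2\sqrt\eta$, then also $S_{j-1}\ge M_2\sqrt\eta$. The last estimate at $j-1$, combined with (4), then yields

$$s_j\le\frac{2c_2}{mM_2}\sqrt\eta.$$

So every $j$ in this range satisfies either $S_j<M_2\sqrt\eta$ or $S_j\le S_{j+1}+2\tau c_2\sqrt\eta/(mM_2)$. Since $S_r=0$ and $N\tau\le3/L$,

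$$S_{r-N}\le M_3\sqrt\eta,\qquad M_3:=M_2+\frac{6c_2}{LmM_2}.$$

By (17), $W_r\le\overline c\sqrt\eta$ with $\overline c=129(M_1+M_3)$.

**(iv)** For $r-N<j<r$, both $d_{j-1}$ and $d_j$ have norm at most $2\overline c\sqrt\eta/\tau$. Equation (3) gives $s_j=O(\sqrt\eta)$, and (5) gives $s_j\ge c_1\tau\sqrt\eta/(2\overline c)$. Taking logarithms in $s_j=\mu\lambda^{K_j}$ proves the claim. ∎
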